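# A Short Analysis of Group Randomized Response for Subgraph Counting via Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantee of Hillebrand, Suppakitpaisarn and Shibuya for group randomized response: under edge local differential privacy, groups of size $s$ divide the communication by $s^2$ and multiply the variance by $s$. The proof rests on one identity. Once the hash function is fixed, each published bit is a randomized rounding of the number of neighbors in its group. This gives privacy, unbiasedness, variance and communication in a few lines each, without an amplification theorem. Two uses of conditioning then give the covariance and triangle counting bounds. We show that these last two bounds are false for the linear congruence hashing with which they were stated. We prove them for the random partition that the original calculation in effect assumes, and for an explicit cubic hash function.

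## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what a published result reveals about one record. In *edge local differential privacy* (Qin et al., 2017), the records are the edges of a graph, and each of the $n$ users randomizes their own messages to an untrusted server.

The *two-step mechanism* of Imola et al. (2021) counts triangles in this model. Users first publish their adjacency vectors by *randomized response* (Warner, 1965). Each user then looks up the noisy edges between their true neighbors. To hide which edges they need, users download all $\Theta(n^2)$ noisy bits. Imola et al. (2022) lowered this cost by sampling edges.

Hillebrand, Suppakitpaisarn and Shibuya (2025a), cited below as [HSS], improved the trade-off with *group randomized response* (GroupRR). Each user hashes the nodes into groups of size $s$ and reports on one secret representative per group. This paper simplifies the analysis of that mechanism.

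### 1.1 Our Contributions

Let $\varepsilon_0,\varepsilon_1,\varepsilon_2$ be the budgets of the three steps of GroupRR, and put $\gamma=1/(e^{\varepsilon_1}-1)$. The main result of [HSS] consists of the following claims, where the variance and covariance bounds assume degrees below about $n/s$. The remaining notation is defined in Sections 2 and 5.

| Claim | [HSS] | Here |
|---|---|---|
| The privacy budget is $\varepsilon_0+\varepsilon_1+\varepsilon_2$ | Thm. 2 | Thm. 1 |
| Edge estimates are unbiased | Thm. 3 | Thm. 2 |
| Their variance is $O(s\gamma^2+s^2/(n^2\varepsilon_0^2))$ | Thm. 4 | Thm. 3 |
| Their covariance is $O(s^2\gamma^2/n)$ | Thm. 5 | Thm. 4 |
| User $j$ uploads $O((d_j/s+n\gamma/s^2)\log(n/s))$ bits, and the download is the sum of the uploads | Thm. 6, Cor. 1 | Thm. 5 |
| The triangle estimate has variance $O\big(\frac{s\gamma^2}{\mu}(S_2+\mu C_4+\frac{\mu s}{n}W_4+\frac sn S_3)\big)$, with no $S_3$ term if $\mu=1$ | Thms. 7, 11 | Thm. 6 |

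The original proof imports a theorem on amplification by sub-sampling (Balle et al., 2018). It then computes four conditional probabilities, proves three lemmas about the decoding constants, and bounds the covariance by cases. Finally, it repeats the moment calculations for sampling by the server.

We instead condition on the hash function. One identity (Lemma 2) replaces the amplification theorem and all the calculations with decoding constants. One moment bound (Lemma 3) serves for the variance, the covariance and server sampling. The resulting bounds have explicit constants and hold for all budgets.

The printed statements need three corrections.

1. **Hash family.** The covariance proof in [HSS] uses the collision probabilities of a uniformly random partition, which linear congruence hashing does not have. For linear hashing, the covariance and triangle claims are false (Proposition 1). We prove all six claims for the random partition, and for a cubic hash described by $O(\log n)$ bits. We also prove the other four claims for linear hashing.
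2. **Decoding constant.** Unbiasedness requires the exact collision probability of the hash family. The value used in [HSS] is exact for the random partition, but in general only approximate for linear hashing. We use the exact value.
3. **Range of budgets.** The $O(\cdot)$ error bounds tacitly assume $\varepsilon_1=O(1)$, since the sampling error does not vanish as $\varepsilon_1\to\infty$. The covariance and triangle bounds also omit the noise in the degrees. We keep that term, which is absorbed when $\varepsilon_0=\Omega(1/(\gamma\sqrt n))$.

### 1.2 Related Works

The only earlier proof of these guarantees that we know is the one in [HSS]. The mechanism, server sampling, and the use of stars, cycles and walks to bound the variance are taken from that paper. Imola et al. (2022) had already bounded the error through stars and four-cycles.

Our tools are standard. The distribution in Lemma 2 is that of the one-bit mechanism of Ding et al. (2017), applied to the number of neighbors in a group. Subtracting the expected collisions is the usual decoder of the count-mean sketch (Apple, 2017). Polynomial hashing is due to Carter and Wegman (1979) and Wegman and Carter (1981). Four-wise independence is the classical way to control the variance of quadratic statistics (Alon et al., 1999; Thorup and Zhang, 2012). Our counterexample uses the known weakness of linear hashing on arithmetically structured keys (Pagh et al., 2007; Pătraşcu and Thorup, 2013).

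Other mechanisms compress private sparse vectors by sketching (Aumüller et al., 2021; Zhou et al., 2022; Pagh and Thorup, 2022) or by simulating randomized response (Hillebrand et al., 2025b). They do not give an analysis of GroupRR, and we do not claim that GroupRR outperforms them.

## 2 Preliminaries

The graph $G$ has nodes $1,\dots,n$, edge set $E$ and adjacency matrix $(a_{j,k})$. Let $N_j=\{k<j:a_{j,k}=1\}$, and call $d_j=|N_j|$ the *low degree* of $j$. Let $p$ be the least prime above $n$, so that $p\le 2n$. Fix an integer $1\le s<p$ and put $\alpha=s/p$. The degree assumption of [HSS], $d_j<\lceil p/s\rceil$, is equivalent to $\alpha d_j<1$.

### 2.1 Hash Functions

For a random function $h:\{1,\dots,n\}\to\{0,\dots,m-1\}$, let $I_{kx}$ be the indicator of $h(k)=h(x)$. We use three properties, in which $k,l,x,y$ are distinct keys.

- **(H1)** Every group $h^{-1}(t)$ has at most $s$ keys.
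- **(H2)** $\mathbb E[I_{kx}]$ has the same value $\rho\le\min(\alpha,1/2)$ for all pairs.
- **(H3)** $\mathbb E[I_{kl}I_{kx}]\le\alpha^2$ and $|\mathrm{Cov}(I_{kx},I_{ly})|\le2\alpha^3$.

Let $f$ be a uniformly random non-constant polynomial of degree at most $r$ over $\mathbb F_p$, with values read in $\{0,\dots,p-1\}$, and put $h(x)=f(x)\bmod m$.

- *Linear hashing*, the scheme of [HSS], has $r=1$ and $m=\lceil p/s\rceil$.
- *Cubic hashing* has $r=3$ and $m=\lceil p/\lfloor s/3\rfloor\rceil$. It requires $s\ge3$, as does the covariance proof in [HSS].

The *random partition* instead takes $m=\lceil p/s\rceil$ groups of $s$ slots each, and places the keys by a uniformly random injection. In all three schemes, $2\le m=O(n/s)$.

**Lemma 1.** *All three schemes satisfy (H1) and (H2). Cubic hashing and the random partition also satisfy (H3).*

*Proof. Linear hashing.* The map $f$ is injective, and a class modulo $m$ contains at most $\lceil p/m\rceil\le s$ residues. Since $(f(k),f(x))$ is a uniform pair of distinct residues, all pairs have the same collision probability $\rho\le(\lceil p/m\rceil-1)/(p-1)\le1/m\le\min(\alpha,1/2)$.

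*Cubic hashing.* A class contains at most $s/3$ residues, and $f$ takes each value at most three times. This gives (H1).

Suppose first that constant polynomials are allowed. Then the values at any four keys are independent and uniform. So two keys collide with a common probability $\rho_0\le\alpha/3$, three keys collide with probability at most $\alpha^2$, and disjoint pairs collide independently.

The constant polynomials have total probability $\delta=p^{-3}$ and make all keys collide. Excluding them only lowers collision probabilities. It gives $1-\rho=(1-\rho_0)/(1-\delta)$ and
$$\mathbb E[(1-I_{kx})(1-I_{ly})]=\frac{(1-\rho_0)^2}{1-\delta}=(1-\delta)(1-\rho)^2 .$$
Hence $|\mathrm{Cov}(I_{kx},I_{ly})|\le\delta\le\alpha^3$.

*Random partition.* If $s=1$, nothing collides. Otherwise put $M=ms$. Then $\rho=\frac{s-1}{M-1}\le\frac1m$, and three keys collide with probability $\rho\frac{s-2}{M-2}\le\rho^2$.

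If there are four keys, then $M\ge6$, so $M-3\ge m$. Given $I_{kx}=1$, the key $l$ lies in another group with probability at least $1-1/m$. In that case $y$ joins $l$ with probability $\frac{s-1}{M-3}\in[\rho,(1+2/m)\rho]$, and otherwise with smaller probability. Hence $|\mathrm{Cov}(I_{kx},I_{ly})|\le2\rho^2/m\le2\alpha^3$. ∎

### 2.2 Edge Local Differential Privacy

A query to a user is *$\varepsilon$-private* if changing one entry of the user's adjacency vector changes the probability of any set of answers by a factor of at most $e^\varepsilon$. A mechanism is *$\varepsilon$-edge locally differentially private* if the budgets of its queries to each user sum to at most $\varepsilon$.

### 2.3 Basic Mechanisms

*Randomized response* with budget $\varepsilon$ flips a bit with probability $1/(1+e^\varepsilon)$. If changing one entry changes a real function by at most $\Delta$, the *Laplace mechanism* adds centered Laplace noise of scale $\Delta/\varepsilon$ to it. This query is $\varepsilon$-private, and the noise has variance $2\Delta^2/\varepsilon^2$ (Dwork et al., 2006).

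## 3 Previous Mechanism: Group Randomized Response

GroupRR has three steps. All random choices are independent.

1. **Degree sharing.** User $j$ publishes $\tilde d_j=d_j+\mathrm{Lap}(1/\varepsilon_0)$.
2. **Group randomized response.** The server publishes a hash function $h_j$ for each user $j$. The user pads each group $t$ to size $s$ with dummies and secretly draws a uniform member. The bit saying whether that member lies in $N_j$ goes through randomized response with budget $\varepsilon'=\ln(1+s/\gamma)$, giving $Y_{j,t}$. The user uploads the list $\{t:Y_{j,t}=1\}$.
3. **Counting.** Each user downloads the lists and computes a local count from the estimates
$$\tilde a_{j,k}=\frac{Z_{j,k}-\gamma-\rho\tilde d_j}{1-\rho},\qquad Z_{j,k}=(s+2\gamma)Y_{j,h_j(k)}\qquad(k<j).\tag{1}$$
The count is released by an $\varepsilon_2$-private query, such as the Laplace mechanism.

Substituting $\rho=(s-1)/(ms-1)$ turns (1) into the estimator $\omega_jY_{j,h_j(k)}-\tilde\sigma_j$ of [HSS]. For linear hashing the true $\rho$ can differ from this value. For example, at $p=7$ and $s=3$ it is $5/21$ rather than $1/4$.

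## 4 Theoretical Analysis of the Mechanism

We assume (H1) and (H2) throughout, and (H3) only where stated. In the proofs we fix a user $j$ and drop that index.

### 4.1 Privacy

Call $\ell_t=|N\cap h^{-1}(t)|\in[0,s]$ the *load* of group $t$. The next lemma says that Step 2 rounds the load, without bias, to an endpoint of $[-\gamma,s+\gamma]$.

**Lemma 2.** *Given $h$, the bits $Y_t$ are independent, and*
$$\Pr[Y_t=1\mid h]=\frac{\gamma+\ell_t}{s+2\gamma},\qquad \Pr[Y_t=0\mid h]=\frac{\gamma+s-\ell_t}{s+2\gamma}.\tag{2}$$

*Proof.* Different groups use independent coins. Since $e^{\varepsilon'}=(s+\gamma)/\gamma$, randomized response maps a bit $b$ to $1$ with probability $(\gamma+sb)/(s+2\gamma)$. The sampled bit has mean $\ell_t/s$. ∎

**Theorem 1.** *GroupRR is $(\varepsilon_0+\varepsilon_1+\varepsilon_2)$-edge locally differentially private.*

*Proof.* Fix $h$. Changing one entry changes at most one load, by one. Both numerators in (2) are at least $\gamma$, so each changes by a factor of at most $1+1/\gamma=e^{\varepsilon_1}$. Thus Step 2 is $\varepsilon_1$-private. Steps 1 and 3 have budgets $\varepsilon_0$ and $\varepsilon_2$. ∎

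### 4.2 Expected Value of $\tilde a_{j,k}$

Let $L_k=\ell_{h(k)}=a_k+\sum_{x\in N\setminus\{k\}}I_{kx}$. As $Z_k$ takes only the values $0$ and $s+2\gamma$, Lemma 2 gives
$$\mathbb E[Z_k\mid h]=\gamma+L_k,\qquad \mathbb E[Z_k^2\mid h]=(s+2\gamma)(\gamma+L_k).\tag{3}$$

**Theorem 2.** *For all $k<j$, we have $\mathbb E[\tilde a_{j,k}]=a_{j,k}$.*

*Proof.* By (3) and (H2), $\mathbb E[Z_k]=\gamma+a_k+\rho(d-a_k)$. Substitute this and $\mathbb E[\tilde d]=d$ into (1). ∎

### 4.3 Variance of $\tilde a_{j,k}$

Put
$$K=(s+2\gamma)(\gamma+3).$$
Then $K\ge3$, and $K=O(s\gamma^2)$ when $\varepsilon_1=O(1)$.

**Lemma 3.** *If $\alpha d<1$, then $\mathbb E[Z_k^2]\le K$. If (H3) also holds, then $\mathbb E[I_{kl}Z_k^2]\le\alpha K$ for $l\ne k$.*

*Proof.* We have $\mathbb E[L_k]\le1+d\alpha\le2$. Under (H3), separating the keys $k$ and $l$ from the rest of $N$ gives $\mathbb E[I_{kl}L_k]\le2\alpha+d\alpha^2\le3\alpha$. Both claims follow from (3), since $I_{kl}$ is determined by $h$ and has mean at most $\alpha$. ∎

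**Theorem 3.** *If $\alpha d_j<1$, then $\mathrm{Var}(\tilde a_{j,k})\le4K+8\alpha^2/\varepsilon_0^2$.*

*Proof.* The variables $Z_k$ and $\tilde d$ are independent, so the variance equals $(\mathrm{Var}(Z_k)+2\rho^2/\varepsilon_0^2)/(1-\rho)^2$. Apply Lemma 3 and (H2). ∎

### 4.4 Covariance of Variables

**Theorem 4.** *Estimates $\tilde a_{j,k}$ with different indices $j$ are independent. If (H3) holds and $\alpha d_j<1$, then for distinct $k,l<j$,*
$$|\mathrm{Cov}(\tilde a_{j,k},\tilde a_{j,l})|\le12\alpha K+8\alpha^2/\varepsilon_0^2 .$$

*Proof.* Different users have independent hash functions and coins, which gives the first claim. Given $h$, the variables $Z_k$ and $Z_l$ are equal if $I_{kl}=1$ and independent otherwise. By (3) and the law of total covariance,
$$\mathrm{Cov}(Z_k,Z_l)=\mathbb E\big[I_{kl}\mathrm{Var}(Z_k\mid h)\big]+\sum_{x\in N\setminus\{k\}}\ \sum_{y\in N\setminus\{l\}}\mathrm{Cov}(I_{kx},I_{ly}).$$
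The first term lies in $[0,\alpha K]$ by Lemma 3.

In the sum, the pairs $\{k,x\}$ and $\{l,y\}$ coincide in at most one term. They share exactly one key in at most $3d$ terms, since this requires $x=l$, $y=k$ or $x=y$. They are disjoint in at most $d^2$ terms. By (H2) and (H3), the sum has absolute value at most
$$\alpha+3d\alpha^2+2d^2\alpha^3\le6\alpha\le2\alpha K .$$
Finally, $\mathrm{Cov}(\tilde a_k,\tilde a_l)=(\mathrm{Cov}(Z_k,Z_l)+2\rho^2/\varepsilon_0^2)/(1-\rho)^2$. ∎

### 4.5 Communication Cost

As in [HSS], we count the expected number of bits in the lists. With linear or cubic hashing, each list is accompanied only by one noisy degree and $O(\log n)$ further bits.

**Theorem 5.** *The upload cost of user $j$ is $O((d_j/s+n\gamma/s^2)\log m)$. The download cost of each user is $O((|E|/s+n^2\gamma/s^2)\log m)$.*

*Proof.* The loads sum to $d_j$, so by (2) the expected length of the list is $(d_j+m\gamma)/(s+2\gamma)$. Each entry takes $\lceil\log_2m\rceil$ bits, and $m=O(n/s)$. For the download, sum over $j$ and use $\sum_jd_j=|E|$. ∎

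## 5 Use Case: Triangle Counting

### 5.1 Loss of the Mechanism

Let $S_2$, $S_3$ and $C_4$ be the numbers of two-stars, three-stars and four-cycles of $G$. Let $W_4$ be the number of walks of length four, counted as sequences. Let $P$ be the set of triples $(i,j,k)$ with $k<j$ and $j,k\in N_i$. The number of triangles is $\sum_{(i,j,k)\in P}a_{j,k}$.

In *central server sampling* with rate $\mu\in(0,1]$, the server draws independent Bernoulli$(\mu)$ coins $\xi_{i,j,t}$. It forwards entry $t$ of list $j$ to user $i$ only if $\xi_{i,j,t}=1$. This multiplies the download cost by $\mu$ and makes no new query to any user.

User $i$ forms $\tilde a^{(i)}_{j,k}$ by replacing $Z_{j,k}$ in (1) with $\xi_{i,j,h_j(k)}Z_{j,k}/\mu$. The sum of the local counts is
$$\tilde T=\sum_{(i,j,k)\in P}\tilde a^{(i)}_{j,k}.$$
The case $\mu=1$ is plain GroupRR. Like Theorems 7 and 11 of [HSS], the next theorem concerns $\tilde T$ before the noise of Step 3 is added. We do not revisit the calibration of that noise.

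**Theorem 6.** *The estimate $\tilde T$ is unbiased. Suppose that (H3) holds and that $\alpha d_j<1$ for all $j$. With $U=K+\alpha/\varepsilon_0^2$,*
$$\mathrm{Var}(\tilde T)\le8U(S_2+4C_4)+12\alpha UW_4+4K\,\frac{1-\mu}{\mu}\,(S_2+2\alpha S_3).$$

*Proof.* Let $\mathcal F$ denote everything published in Steps 1 and 2, and let $c_{jk}=|\{i:(i,j,k)\in P\}|$. Then $\mathbb E[\tilde T\mid\mathcal F]=\sum_{k<j}c_{jk}\tilde a_{j,k}$, so Theorem 2 gives unbiasedness. Theorems 3 and 4 give
$$\mathrm{Var}\big(\mathbb E[\tilde T\mid\mathcal F]\big)\le8U\sum_{k<j}c_{jk}^2+12\alpha U\sum_j\Big(\sum_kc_{jk}\Big)^2.\tag{4}$$
A four-cycle has two diagonals, so $\sum c_{jk}^2=\sum c_{jk}+2\sum\binom{c_{jk}}2\le S_2+4C_4$. The last sum in (4) counts distinct walks $k,i,j,i',l$, so it is at most $W_4$.

Given $\mathcal F$, two summands of $\tilde T$ are independent unless they use the same coin. Therefore
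$$\mathrm{Var}(\tilde T\mid\mathcal F)=\frac{1-\mu}{\mu(1-\rho)^2}\sum_{(i,j,k),\,(i,j,l)\in P}\mathbf 1[h_j(k)=h_j(l)]\,Z_{j,k}^2 .$$
At most $S_2$ terms have $k=l$. At most $2S_3$ terms have $k\ne l$, since each describes a three-star with center $i$ and largest leaf $j$. By Lemma 3, the sum has expectation at most $K(S_2+2\alpha S_3)$. The law of total variance completes the proof. ∎

When $\varepsilon_1=O(1)$ and $\varepsilon_0=\Omega(1/(\gamma\sqrt n))$, both $K$ and $U$ are $O(s\gamma^2)$. Since $\alpha\le s/n$, Theorems 1–6 then give every claim in the table of Section 1.1.

### 5.2 A Counterexample for Linear Hashing

This subsection is not used above. It shows that the change of hash family cannot be avoided.

**Proposition 1.** *Fix $s\ge3$, the budgets and $\mu$, and use linear hashing. Let $G$ be a clique on $\{1,\dots,D\}$ together with $n-D$ isolated nodes, where $D=o(n)$ is a positive multiple of $4$. Then $\mathrm{Var}(\tilde T)=\Omega(D^6/n)$. This holds whichever value in $[0,1)$ is used for $\rho$ in (1).*

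*Proof.* Let $Q_j$ count the ordered pairs of distinct keys below $j$ that collide under $h_j$. For $k<j\le D$ we have $c_{jk}=D-j$. By (3), the expectation of $\tilde T$ given the hash functions is a constant plus $(1-\rho)^{-1}\sum_{j\le D}(D-j)Q_j$. The $Q_j$ are independent, so
$$\mathrm{Var}(\tilde T)\ge\sum_{j\le D}(D-j)^2\,\mathrm{Var}(Q_j).$$

Fix $D/2<j\le3D/4$ and write $f(x)=\theta x+\phi$ for the polynomial of $h_j$. With probability $(D/4)/(p-1)$, we have $\theta u\equiv m\pmod p$ for some $1\le u\le D/4$. For such a $\theta$ and any $k\le D/4$, the keys $k$ and $k+u$ collide whenever $f(k)<p-m$. This has probability $1-m/p\ge1/2$ over $\phi$, so $\mathbb E[Q_j\mid\theta]\ge D/4$.

On the other hand, $\mathbb E[Q_j]\le\alpha D^2$ by (H2). Hence
$$\mathrm{Var}(Q_j)\ge\mathrm{Var}\big(\mathbb E[Q_j\mid\theta]\big)\ge\frac{(D/4)^3}{p}-\frac{s^2D^4}{p^2}=\Omega(D^3/n).$$
There are $D/4$ such indices $j$, and each has $D-j\ge D/4$. ∎

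For large $n$, these graphs satisfy the degree assumption. They have $S_2\le D^3$, $S_3,C_4\le D^4$ and $W_4\le D^5$, so Theorems 7 and 11 of [HSS] would give variance $O(D^4)$. For $D\approx n^{3/4}$ that is $O(n^3)$, whereas the variance is $\Omega(n^{7/2})$.

The covariance claim also fails for linear hashing. Together with Theorem 3, it would give the same $O(D^4)$ bound at $\mu=1$, by the computation in (4).

## 6 Conclusion

Given its hash function, GroupRR rounds each group load to an endpoint of $[-\gamma,s+\gamma]$. The margin $\gamma$ provides privacy. The length of the interval causes the factor $s$ in the variance. It also makes the upper endpoint rare among the $O(n/s)$ groups, which saves the factor $s^2$ in communication. Sums of estimates additionally require control of collisions among three and four keys, and a cubic polynomial provides it.
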